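# A Product of Three Nuisance Errors in Continuous-Treatment Policy Learning: Minimax Regret under Strong Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of learning a continuous-treatment policy that competes with $M$ given policies. The learner has $n$ observations and black-box pilots with outcome error $\epsilon$, propensity error $\eta$, and error $r$ in the curvature of the outcome regression. We assume bounded outcomes and overlap. The three errors are measured uniformly over treatments and in $L^4$, $L^4$ and $L^2$ over contexts, and rates are worst-case over pilots and policy classes.

For a scalar treatment, let $\tau=(\log M)/n$ and $b=\min\{\epsilon,\ \epsilon\eta+r^{1/5}\tau^{2/5}+\tau^{1/2}\}$. Rules that select a member of the class have minimax regret of order $b+\tau^{1/2}$, even when the reward is strongly concave in the treatment. Under strong concavity with unit modulus, the minimax regret over all learners is of order $b(r+b)$. The doubly robust remainder $\epsilon\eta$ thus becomes $r\epsilon\eta+(\epsilon\eta)^2$. Unless the pilot is already accurate enough to optimize directly, this rate is attained by averaging two members of the class, with $r$ as the only tuning input. Not knowing $r$ can cost a square root. We also give matching bounds for multidimensional treatments, weaker error norms, and quadratic growth in place of concavity.

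## 1 Introduction

A firm that studies logged prices usually wants to choose a pricing rule. The standard approach estimates the value of each candidate rule and selects the best one. With a continuous treatment, regret then inherits the smoothing bias of the value estimates [Kallus and Zhou, 2018].

Namkoong, Scheinfeld, Xu and Zheng propose a kernel estimator, which they call triply robust, whose smoothing bias depends on an error in curvature. When that error is $r$, they obtain regret $O(\sqrt{\log M}\,n^{-2/5}r^{1/5})$ for selection among $M$ policies, under a sub-Gaussian condition and a small first-order remainder. The curvature error does not multiply that remainder, which stays a product of two errors. This paper asks how far their regret bound can be improved, and whether the third nuisance can ever multiply the other two.

The key observation is that, for a strongly concave reward, regret is governed by the square of an error in slope. Landau's inequality says that a function of size $b$ and curvature $r$ has squared slope at most of order $b(r+b)$. This suggests that learning can be more accurate than evaluation by a factor $r+b$. Two things must be shown: that the gain survives when the class is misspecified and the propensity error is rough, and that no learner gains more.

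The first contribution is the minimax regret. Let $\mu\in[0,1]$ be the modulus of concavity, with $\mu=0$ meaning no shape restriction. In the model of Section 2, the minimax regret has order

$$b\cdot\frac{r+b}{\mu+r+b},$$

uniformly in $n,M,\epsilon,\eta,r$ and $\mu$. Selection rules have minimax regret $b+\sqrt\tau$ for every $\mu$. For example, take $\mu=1$, a scalar treatment, fixed $M$, and all three errors equal to $n^{-1/6}$. Then the optimal regret is $n^{-1/2}$, while selection and evaluation are limited to $n^{-1/3}$.

The second contribution concerns tuning. Our learner needs a bound on $r$, but not $\epsilon$, $\eta$ or $\mu$. We exhibit two strongly concave models, each permitting regret $n^{-2/5}$, on whose union every learner has worst-case regret of order at least $n^{-1/5}$.

The third contribution identifies what the gain requires. We give matching bounds under weaker error norms, and under quadratic growth in place of strong concavity. Either weakening makes the product $r\epsilon\eta$ unattainable in general.

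**Earlier work.** Root-$n$ regret is available for binary treatments [Athey and Wager, 2021] and for rewards with a known parametric form in the treatment [Demirer et al., 2019]. For strongly convex orthogonal losses, nuisance errors enter the excess risk at fourth order [Foster and Syrgkanis, 2023]. The closest aggregation result of this kind is Lan and Syrgkanis [2024], for conditional treatment effects. These works do not involve smoothing over the treatment. Kim and Wang [2026] obtain minimax regret, up to logarithms, for choosing a common treatment over Sobolev classes. Xu et al. [2026] analyze kernel-based doubly robust pricing under distribution shift. We know of no earlier regret bound, upper or lower, containing the product $r\epsilon\eta$.

Our black-box formulation follows Balakrishnan et al. [2023] and Jin and Syrgkanis [2025], and the hidden signs in our lower bounds follow Robins et al. [2009]. The averaging step is a two-point form of Q-aggregation [Dai et al., 2012, Lecué and Rigollet, 2014], related to the star and midpoint estimators [Audibert, 2007, Kanade et al., 2024]. The link between locating a maximum and estimating a slope is classical [Müller, 1989].

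**Organization.** Section 2 gives the model and Section 3 the learner. Section 4 states the main bounds, and Section 5 weakens the assumptions. Section 6 concludes. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Problem Setting

We observe $n$ i.i.d. copies of $(X,A,Y)$. The context $X$ lies in a unit cube of any dimension, and $A\in\mathcal A=[-2,2]^d$. Write $m_0(a,x)=\mathbb E[Y\mid A=a,X=x]$, and let $f_0(a\mid x)$ be the treatment density.

A policy is a measurable map $\theta$ into $\mathcal D=[-1,1]^d$, so logged treatments cover a neighborhood of the feasible ones. Its value is $V(\theta)=\mathbb E[m_0(\theta(X),X)]$, which is causal under unconfoundedness. Put $\|\theta\|^2=\mathbb E|\theta(X)|^2$, with sample version $\|\theta\|_n^2$.

The pilots $\hat m,\hat f$ are fixed functions, as when one conditions on an auxiliary sample. Define $\Delta=\hat m-m_0$, $\delta=1-f_0/\hat f$, and

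$$\mathsf E(x)=\sup_a|\Delta(a,x)|,\qquad \mathsf H(x)=\operatorname*{ess\,sup}_a|\delta(a,x)|,\qquad \mathsf R(x)=\sup_a\|\nabla_a^2\Delta(a,x)\|_{\rm op}.$$

**Assumption 2.1 (Bounds and overlap).** For a fixed $L\ge30\cdot4^d$, we have $|Y|\le L$, $|\hat m|\le L$, and $f_0,\hat f\in[1/L,L]$. For each $x$, $\hat m(\cdot,x)$ is $L$-Lipschitz and $\Delta(\cdot,x)\in C^2(\mathcal A)$.

**Assumption 2.2 (Error budgets).** For $\epsilon,\eta,r\in[0,1]$, we have $\|\mathsf E\|_4\le\epsilon$, $\|\mathsf H\|_4\le\eta$ and $\|\mathsf R\|_2\le r$, with norms taken under the law of $X$.

**Assumption 2.3 (Shape).** Let $\mu\in[0,1]$. If $\mu>0$, then $m_0(a,x)+\mu|a|^2/2$ is concave on $\mathcal D$ for each $x$. If $\mu=0$, nothing is assumed.

Let $\mathcal P_\mu(\epsilon,\eta,r)$ be the set of laws satisfying these assumptions. Let $\Theta$ contain at most $M$ policies, where $M\ge2$ and $\tau=(\log M)/n\le1$. Define

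$$\operatorname{Reg}(\hat\theta)=\max_{\theta\in\Theta}V(\theta)-V(\hat\theta),\qquad 
\mathfrak R_\mu=\sup_{\hat m,\hat f,\Theta}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P_\mu(\epsilon,\eta,r)}\mathbb E_P\operatorname{Reg}(\hat\theta).$$

The infimum is over all learners, possibly randomized, that output a policy. Restricting the output to $\Theta$ defines $\mathfrak R_\mu^{\rm sel}$. The class need not contain a good policy. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $L$ and the kernel.

These assumptions and those of Namkoong et al. are not nested. We need no third derivatives and no smoothness of the propensity. However, we bound absolute errors uniformly over treatments, while they bound signed averages at the target policy. Their curvature is that of $\Delta(1-\delta)$, which equals ours when $\hat f=f_0$.

### 2.2 Pricing examples

**Example 2.4 (One product).** Let the price $p>0$ be a translate of $a$, and let demand be $q_0(p,x)$. Revenue has curvature $2\partial_pq_0+p\,\partial_p^2q_0$. Assumption 2.3 therefore holds if demand is concave with slope at most $-\mu/2$. If the true and fitted demands are linear, $\mathsf R(x)$ is twice the error in price sensitivity.

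**Example 2.5 (Several products).** For demand $q_0(p,x)=c(x)-B(x)p$, the revenue Hessian is $-(B+B^\top)$. Assumption 2.3 says that $B+B^\top\succeq\mu I$. For a linear pilot, $\mathsf R(x)$ is the operator-norm error in this matrix.

## 3 The Learner

### 3.1 Criterion and increment bound

Let $K\ge0$ be an even $C^1$ kernel that is supported in the unit ball and integrates to one. For $0<h\le1$, put $K_h=h^{-d}K(\cdot/h)$. We use the value estimator of Namkoong et al.:

$$\hat V_h(\theta)=\frac1n\sum_{i=1}^n\left[\hat m(\theta(X_i),X_i)+\frac{K_h(A_i-\theta(X_i))}{\hat f(A_i\mid X_i)}\{Y_i-\hat m(A_i,X_i)\}\right].\tag{3.1}$$

For a function $U$ of policies, write $U[\theta,\theta']=U(\theta)-U(\theta')$.

**Lemma 3.1 (Bias of an increment).** *Under Assumption 2.1, with $C_K=\max\{2,\|\nabla K\|_1\}$,*

$$\big|(\mathbb E\hat V_h-V)[\theta,\theta']\big|\le\mathbb E\Big[\Big(\mathsf Rh+\frac{C_K\mathsf E\mathsf H}{h}\Big)(X)\,\min\{|\theta(X)-\theta'(X)|,h\}\Big].$$

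The bias in slope is thus of order $rh+\epsilon\eta/h$. Balancing the two terms and squaring gives $r\epsilon\eta$.

### 3.2 Bandwidth choice and averaging

Let $\mathcal G=\{(\theta+\theta')/2:\theta,\theta'\in\Theta\}$, which contains $\Theta$. Let $\mathcal H=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$, and set

$$T_h(\theta,\theta')=6rh\min\{h,\ \|\theta-\theta'\|_n+rh\}.$$

1. Call $h\in\mathcal H$ admissible if $|(\hat V_h-\hat V_{h'})[\theta,\theta']|\le T_{h'}(\theta,\theta')$ for all $h'>h$ in $\mathcal H$ and all $\theta,\theta'\in\mathcal G$. Let $\hat h$ be the smallest admissible bandwidth, and put $U=\hat V_{\hat h}$.
2. Choose $\tilde\theta\in\arg\max_{\theta\in\Theta}U(\theta)$.
3. Choose $\theta^\circ\in\arg\max_{\theta\in\Theta}\{2U((\tilde\theta+\theta)/2)+U(\theta)\}$. Output $\hat\theta=(\tilde\theta+\theta^\circ)/2$.

Step 1 is the method of Lepski [1990] with the usual roles reversed. Here the smoothing bias has a known bound, while the noise, which includes confounding bias, does not. Step 3 averages the two prices prescribed for each customer.

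**Lemma 3.2 (Averaging).** *Apply Steps 2 and 3 to any $U:\mathcal G\to\mathbb R$.*

*(a) Both $\operatorname{Reg}(\tilde\theta)$ and $\operatorname{Reg}(\hat\theta)$ are at most $\max_{\theta,\theta'\in\mathcal G}|(U-V)[\theta,\theta']|$.*

*(b) Suppose Assumption 2.3 holds with $\mu>0$, and for all $\theta,\theta'\in\mathcal G$,*

$$|(U-V)[\theta,\theta']|\le\tfrac{\mu}{22}\|\theta-\theta'\|^2+\zeta .$$

*Then $\operatorname{Reg}(\hat\theta)\le2\zeta$.*

## 4 Theoretical Properties

Define

$$\bar b=\epsilon\eta+r^{\frac d{d+4}}\tau^{\frac2{d+4}}+\sqrt\tau,\qquad b=\min\{\epsilon,\bar b\},\qquad F_\mu(x)=\frac{x(r+x)}{\mu+r+x},$$

with $F_\mu(0)=0$. The function $F_\mu$ is increasing, and $F_\mu(Cx)\le C^2F_\mu(x)$ for $C\ge1$.

### 4.1 Finite-sample regret

**Theorem 4.1 (Upper bound).** *Under Assumptions 2.1–2.3, for each $z\ge0$, with probability at least $1-e^{-z}$,*

$$\operatorname{Reg}(\hat\theta)\lesssim(1+z)^2F_\mu(\bar b),\qquad \operatorname{Reg}(\tilde\theta)\lesssim(1+z)\bar b.$$

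*In particular, $\mathbb E\operatorname{Reg}(\hat\theta)\lesssim F_\mu(\bar b)$ and $\mathbb E\operatorname{Reg}(\tilde\theta)\lesssim\bar b$.*

### 4.2 Minimax regret

**Theorem 4.2 (Matching bounds).** *For all $\epsilon,\eta,r,\mu\in[0,1]$ and $\tau\le1$,*

$$\mathfrak R_\mu\asymp F_\mu(b),\qquad\qquad \mathfrak R_\mu^{\rm sel}\asymp b+\sqrt\tau .$$

*The first rate is attained by the learner of Section 3 when $\bar b\le\epsilon$, and otherwise by the plug-in policy $\hat a(x)\in\arg\max_{a\in\mathcal D}\hat m(a,x)$. Its lower bound holds even if the budgets apply at every context, the reward is concave, and $\Theta$ contains a globally optimal policy.*

Any estimator of $V$ yields a selection rule whose regret is at most twice its uniform error over $\Theta$. Hence that error is of order at least $b+\sqrt\tau\ge\epsilon\eta$ in the worst case, even when $r=0$. Exact knowledge of curvature cannot reduce the doubly robust remainder in evaluation.

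**Corollary 4.3 (Three-factor remainder).** *If $\mu=1$ and $\bar b\lesssim\epsilon$, then*

$$\mathfrak R_1\asymp r\epsilon\eta+(\epsilon\eta)^2+r^{\frac{2d+4}{d+4}}\tau^{\frac2{d+4}}+\tau .$$

*In particular, let $d\le4$, fix $M$, and take $\epsilon=\eta=r=n^{-\gamma}$ with $0<\gamma\le1/2$. Then $\mathfrak R_1=O(n^{-1/2})$ if and only if $\gamma\ge1/6$. At $\gamma=1/6$, $\mathfrak R_1^{\rm sel}\asymp n^{-1/3}$.*

The term $(\epsilon\eta)^2$ cannot be removed. Correct curvature improves the rate, but it does not give consistency when both other pilots are inconsistent.

### 4.3 The cost of an unknown curvature error

**Theorem 4.4 (Failure of joint adaptation).** *For all $n$ and all $\epsilon,\eta,r\in[0,1]$, there are pilots and a class of at most two policies such that every learner satisfies*

$$\sup_{P\in\mathcal P_1(\epsilon,0,r)}\mathbb E_P\operatorname{Reg}(\hat\theta)+\sup_{P\in\mathcal P_1(\epsilon,\eta,0)}\mathbb E_P\operatorname{Reg}(\hat\theta)\gtrsim\epsilon\eta\,(r+\epsilon\eta).$$

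Take $d=1$, $r=1$ and $\epsilon=\eta=n^{-1/10}$. Each model separately permits regret $O(n^{-2/5})$, but no learner beats order $n^{-1/5}$ on both. A bend in the observed response may be curvature that the pilot missed or a product of confounding, and the data cannot distinguish the two. This resembles the impossibility of choosing a regularization parameter without a noise level [Bakushinskii, 1984].

### 4.4 Comparison of rates

The table specializes the results to $d=1$. The middle column takes $\eta=0$, $\epsilon=1$ and $r\ge\sqrt\tau$. The last column takes $r\ge\epsilon$ and $\bar b\asymp\epsilon\eta$. Every row but the first is a minimax rate in our model.

| Learner and shape restriction | Known propensity | Nuisance errors dominate |
|---|---|---|
| Upper bound of Namkoong et al. | $r^{1/5}n^{-2/5}\sqrt{\log M}$ | not covered |
| Any learner, no restriction | $r^{1/5}\tau^{2/5}$ | $\epsilon\eta$ |
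| Selection, $\mu=1$ | $r^{1/5}\tau^{2/5}$ | $\epsilon\eta$ |
| Any learner, quadratic growth (Theorem 5.2) | $r^{1/5}\tau^{2/5}$ | $\min\{\epsilon\eta,\ r\epsilon\sqrt\eta\}$ |
| Any learner, $\mu=1$ | $r^{6/5}\tau^{2/5}$ | $r\epsilon\eta$ |

Without a shape restriction, the middle column improves the earlier bound only in its dependence on $M$. With strong concavity, it improves by a further full factor of $r$.

## 5 Extensions

### 5.1 Weaker error norms

A pilot's errors may concentrate on a few contexts. Weaker norms allow more concentration.

**Theorem 5.1 (Dependence on the norms).** *Let $\mu=1$, $p,q\in[1,2]$ and $r,\beta\in[0,1]$. Replace Assumption 2.2 by $\|\mathsf R\|_p\le r$ and $\|\mathsf E\mathsf H\|_q\le\beta$. The minimax regret has order*

$$\beta\,r^{p(1-1/q)}+\beta^q+r^{\frac{p(d+2)}{d+4}}\tau^{\frac2{d+4}}+\tau,$$

*with $0^0=1$. It is attained by Steps 2 and 3 applied to $\hat V_h$, for a bandwidth depending on $p,q,r,\beta$ and $\tau$.*

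The case $p=q=2$ gives the rate in Corollary 4.3 with $\beta=\epsilon\eta$. With $d=p=1$ and a known propensity, the rate is $r^{3/5}\tau^{2/5}+\tau$, so a mean absolute curvature bound already improves on $r^{1/5}$.

At $q=1$ the nuisance term is $\beta$, with no third factor. The lower bound in that case uses laws with $\|\mathsf E\|_2,\|\mathsf H\|_2\le\sqrt\beta$. Mean-square budgets on the two pilots therefore do not suffice for the gain.

### 5.2 Quadratic growth

A common alternative to concavity is that each context has an optimal treatment $a^*(x)\in\mathcal D$ with

$$m_0(a,x)\le m_0(a^*(x),x)-\tfrac12|a-a^*(x)|^2\qquad(a\in\mathcal D).\tag{5.1}$$

**Theorem 5.2 (Quadratic growth).** *Under Assumptions 2.1 and 2.2, with (5.1) in place of Assumption 2.3, the minimax regret has order*

$$\min\Big\{b,\ \sqrt{b(r+b)\,\epsilon(r+\epsilon)}\Big\}.$$

*It is attained by Steps 1 and 2 applied to $\Theta\cup\{\hat a\}$ when $\bar b\le\epsilon$, and by $\hat a$ otherwise.*

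The second expression is the geometric mean of the strongly concave rate and the plug-in rate.

## 6 Conclusion and Future Directions

An accurate curvature pilot cannot reduce the doubly robust remainder in policy evaluation or selection. For strongly concave rewards it multiplies that remainder in policy learning, provided the learner may average two policies. Theorem 4.2 shows that no further improvement in order is possible under our budgets.

Our lower bounds are worst-case over pilots and classes, and we have not studied empirical performance. Rates for a given pilot, and for errors averaged over the treatment, are natural next questions.

## A Appendix

### A.1 Notation dictionary

- $\mathsf E,\mathsf H,\mathsf R$: envelopes of the outcome, propensity and curvature errors.
- $e_h=\hat V_h-V$, and $\theta^*$ is a maximizer of $V$ over $\Theta$.
- For a pair of policies, $t=|\theta(X)-\theta'(X)|$ and $\ell_h=\min\{\|t\|,h\}$.
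- $\tau_z=(1+z)\tau$, and $e_1$ is the first coordinate vector when it denotes a treatment.

### A.2 Upper bounds

#### A.2.1 The two lemmas

*Proof of Lemma 3.1.* We have $\mathbb E[Y-\hat m\mid A,X]=-\Delta$ and $f_0/\hat f=1-\delta$. Therefore $\mathbb E\hat V_h(\theta)-V(\theta)=\mathbb E[u_h(\theta(X),X)]$, where

$$u_h=(\Delta-K_h*\Delta)+K_h*(\Delta\delta)$$

and convolution is in the treatment. On $\mathcal D$, Taylor's theorem and the evenness of $K$ give

$$|\Delta-K_h*\Delta|\le\mathsf Rh^2/2,\qquad|\nabla\Delta-K_h*\nabla\Delta|\le\mathsf Rh.\tag{A.1}$$

Also $|K_h*(\Delta\delta)|\le\mathsf E\mathsf H$. Differentiating the kernel gives $|\nabla K_h*(\Delta\delta)|\le C_K\mathsf E\mathsf H/h$. Bound an increment of $u_h$ by the smaller of twice its supremum and $t$ times its Lipschitz constant. ∎

*Proof of Lemma 3.2.* Comparing $\theta^\circ$ with $\tilde\theta$ in Step 3 gives $2U(\hat\theta)+U(\theta^\circ)\ge3U(\tilde\theta)$. Hence $U(\hat\theta)\ge U(\tilde\theta)\ge U(\theta^*)$, which proves (a).

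For (b), put

$$J(\theta)=U\big((\tilde\theta+\theta)/2\big)-\tfrac12U(\theta)-\tfrac12U(\tilde\theta).$$

Step 3 maximizes $J+U$, so

$$U(\hat\theta)=\tfrac12J(\theta^\circ)+\tfrac12(J+U)(\theta^\circ)+\tfrac12U(\tilde\theta)\ge U(\theta^*)+\tfrac12\{J(\theta^\circ)+J(\theta^*)\}.$$

Let $\kappa=\mu/22$. Strong concavity and the assumed increment bound give

$$J(\theta)\ge(\mu/8-\kappa/4)\|\theta-\tilde\theta\|^2-\zeta.$$

Set $S=\|\theta^\circ-\tilde\theta\|^2+\|\theta^*-\tilde\theta\|^2$. By Cauchy–Schwarz, $\|\hat\theta-\theta^*\|^2\le5S/4$. Applying the increment bound once more,

$$V(\hat\theta)-V(\theta^*)\ge\Big(\frac\mu{16}-\frac\kappa8-\frac{5\kappa}4\Big)S-2\zeta=-2\zeta.\qquad∎$$

#### A.2.2 Concentration

**Lemma A.1.** *Let Assumption 2.1 hold, and fix $h_*\in(0,1]$ and $z\ge0$. With probability at least $1-e^{-z}$, for all $\theta,\theta'\in\mathcal G$ and all $h=2^ih_*\le1$ with integer $i\ge0$,*

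$$\big|(\hat V_h-\mathbb E\hat V_h)[\theta,\theta']\big|\le C_1\Big\{\ell_h\sqrt{\tau_z/h_*^{d+2}}+\tau_z/h_*^d\Big\},\qquad\big|\|t\|_n-\|t\|\big|\le C_1\sqrt{\tau_z}.$$

*Proof.* Let $W$ be the difference of the summands in (3.1) for $\theta$ and $\theta'$. Then $|W|\lesssim h^{-d}$. Moreover,

$$\int\{K_h(a-a')-K_h(a-a'')\}^2da\lesssim h^{-d-2}\min\{|a'-a''|,h\}^2.$$

Together with the Lipschitz bound on $\hat m$, this gives $\mathbb EW^2\lesssim\ell_h^2h^{-d-2}$.

Apply Bernstein's inequality with failure probability $e^{-z}2^{-i-2}M^{-4}$ to each of the at most $M^4$ pairs at each scale. The deviation is at most a constant times

$$\ell_h\sqrt{(1+i)\tau_z/h^{d+2}}+(1+i)\tau_z/h^d.$$

Since $1+i\le2^i$, the first claim follows, with total failure probability at most $e^{-z}/2$.

The variable $t$ is bounded. Bernstein's inequality and a union bound therefore give $|\|t\|_n^2-\|t\|^2|\lesssim\|t\|\sqrt{\tau_z}+\tau_z$ for all pairs, with failure probability at most $e^{-z}/2$. Treating $\|t\|\ge\sqrt{\tau_z}$ and $\|t\|<\sqrt{\tau_z}$ separately gives the second claim. ∎

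#### A.2.3 Proof of Theorem 4.1

**An oracle bandwidth.** Put

$$\nu(h)=C_2\Big(\epsilon\eta/h+\sqrt{\tau_z/h^{d+2}}\Big),\qquad C_2=\max\{C_1,C_K\}.$$

Let $h_*$ be the smallest $h\in\mathcal H$ with $\nu(h)\le rh$, or $h_*=1$ if there is none. Put $s=rh_*+\nu(h_*)$. We claim that

$$sh_*\lesssim(1+z)\bar b,\qquad s^2\lesssim(1+z)^2\,\bar b(r+\bar b).\tag{A.2}$$

If no bandwidth qualifies, then $s\le2\nu(1)\lesssim(1+z)\bar b$, and (A.2) follows.

Otherwise $s\le2rh_*$. The smallest grid point never qualifies, because $\nu>1$ there. So $h_*/2$ belongs to $\mathcal H$ and fails the condition, which gives

$$rh_*^2\lesssim\epsilon\eta+\sqrt{\tau_z/h_*^d}.$$

Considering which term on the right is larger yields $rh_*^2\lesssim\epsilon\eta+r^{d/(d+4)}\tau_z^{2/(d+4)}$. This proves (A.2).

**The selected bandwidth.** Work on the event of Lemma A.1. Hölder's inequality gives $\|\mathsf E\mathsf H\|_2\le\epsilon\eta$. Lemma 3.1 and Cauchy–Schwarz then give, for $h\in\mathcal H$ with $h\ge h_*$,

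$$|e_h[\theta,\theta']|\le\{rh+\nu(h_*)\}\ell_h+\nu(h_*)^2h_*^2.\tag{A.3}$$

Suppose $\nu(h_*)\le rh_*$. Then $C_1\sqrt{\tau_z}\le rh$, so $\ell_h\le\min\{h,\|t\|_n+rh\}$. The right side of (A.3) is at most $2rh\ell_h+r^2h^4\le T_h/2$. Since $T_h$ increases with $h$, the bandwidth $h_*$ is admissible. In the remaining case $h_*=1$, which is always admissible.

Thus $\hat h\le h_*$. By the admissibility of $\hat h$,

$$|(U-\hat V_{h_*})[\theta,\theta']|\le T_{h_*}\le6s\min\{h_*,\|t\|+s\}.$$

If $sh_*\le1$, then $s^2h_*^2\le s\min\{h_*,s\}$. Combining the last display with (A.3) gives

$$|(U-V)[\theta,\theta']|\le8s\min\{h_*,\ \|\theta-\theta'\|+s\}.\tag{A.4}$$

**Regret.** By Lemma 3.2(a), both regrets are at most $8sh_*$. If $\mu>0$, the right side of (A.4) is at most $(\mu/22)\|\theta-\theta'\|^2+Cs^2/\mu$. Lemma 3.2(b) then gives $\operatorname{Reg}(\hat\theta)\lesssim s^2/\mu$.

If $sh_*>1$, the same bounds hold because regret is at most $2L$. Now use (A.2) and

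$$\min\{\bar b,\ \bar b(r+\bar b)/\mu\}\le2F_\mu(\bar b).$$

Integrating over $z$ gives the bounds in expectation. ∎

The proof does not use $\tau\le1$, so it also applies after one policy is added to $\Theta$.

#### A.2.4 Upper bounds in Theorem 4.2

Let $a^*(x)$ maximize $m_0(\cdot,x)$ on $\mathcal D$, and put $\varrho(x)=m_0(a^*(x),x)-m_0(\hat a(x),x)$. The definition of $\hat a$ gives

$$\varrho\le\Delta(\hat a,\cdot)-\Delta(a^*,\cdot)\le2\mathsf E.$$

By (A.1), $|\nabla\Delta|\le Q:=\mathsf Rh+C_K\mathsf E/h$ on $\mathcal D$, for any $h\le1$. Strong concavity gives $\varrho\ge\mu|\hat a-a^*|^2/2$, and (5.1) gives the same with $\mu=1$. Hence $\varrho\le Q\sqrt{2\varrho/\mu}$, or $\varrho\le2Q^2/\mu$. For $\epsilon>0$, take $h=\min\{1,\sqrt{\epsilon/r}\}$. We obtain

$$V(a^*)-V(\hat a)\lesssim\min\{\epsilon,\ \epsilon(r+\epsilon)/\mu\}\lesssim F_\mu(\epsilon).\tag{A.5}$$

This also holds trivially when $\epsilon=0$. Together with Theorem 4.1, it proves $\mathfrak R_\mu\lesssim F_\mu(b)$.

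For selection, maximizing $n^{-1}\sum_i\hat m(\theta(X_i),X_i)$ over $\Theta$ has expected regret $O(\epsilon+\sqrt\tau)$ by Hoeffding's inequality. The rule $\tilde\theta$ has expected regret $O(\bar b)$. The better of the two attains $b+\sqrt\tau$. ∎

### A.3 Lower bounds

#### A.3.1 A common construction

All laws below depend on the context through its first coordinate, which is uniform on $[0,1]$ unless stated otherwise. We take $\hat f=4^{-d}$. The outcome takes values $\pm L$, with conditional mean $m_0$.

Fix $\psi\in C_c^\infty((-1,1)^d)$, odd in $a_1$, with $\psi(a)=a_1$ on $[-\frac12,\frac12]^d$. For an amplitude $\alpha\in(0,1]$, define

$$h_\alpha=\begin{cases}\sqrt{\alpha/r},&\alpha\le r,\\4,&\alpha>r,\end{cases}\qquad\phi_\alpha(a)=c_0\alpha\,\psi(a/h_\alpha),\qquad\sigma_\alpha=\frac{c_0\alpha}{h_\alpha}.$$

When $h_\alpha=4$, the function $\phi_\alpha$ is linear on $\mathcal A$. For a small enough constant $c_0=c_0(d)\le1/16$, we therefore have on $\mathcal A$

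$$|\phi_\alpha|\le\frac\alpha{16},\qquad|\nabla\phi_\alpha|\le\frac19,\qquad\|\nabla^2\phi_\alpha\|_{\rm op}\le\frac r9,\qquad\int_{\mathcal A}\phi_\alpha=0.$$

Also $\phi_\alpha(a)=\sigma_\alpha a_1$ for $|a|_\infty\le h_\alpha/2$, and

$$\sigma_\alpha^2\asymp\alpha(r+\alpha),\qquad\sigma_\alpha/h_\alpha\le(r+\alpha)/16.\tag{A.6}$$

Let $\hat m$ depend only on $a$ and be even in $a_1$, with supremum norm and Lipschitz constant at most $12d$. Let $k=\lfloor\log_2M\rfloor$ and $\pi\in(0,1]$. Choose disjoint intervals $I_1,\dots,I_k\subset[0,1]$, each of length $\pi/k$. Outside them, both pilots are exact.

Split each $I_j$ into $N$ equal subintervals. Give each subinterval two independent uniform signs, denoted $u(x)$ and $w(x)$. Fix $\alpha\le\epsilon$, write $\phi=\phi_\alpha$, and let $\chi$ be either $0$ or $8\phi_\epsilon$. For $v\in\{\pm1\}^k$, use one of two families on $I_j$.

**Family S (sampling error).** Require $\pi\alpha^2h_\alpha^d\le4^d\tau$, and set

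$$m_0=\hat m+v_j\phi+w\chi,\qquad f_0=\hat f.$$

**Family C (confounding).** Require $\alpha\le\epsilon\eta$, and set

$$m_0=\hat m+v_j\phi+w\chi+u\epsilon/4,\qquad f_0=\hat f\,(1-4uv_j\phi/\epsilon).$$

In both families $f_0$ is a density, $|m_0|\le L/2$, and Assumption 2.1 holds. On the intervals $I_j$ we have $\mathsf E\le\epsilon$, $\mathsf H\le\eta$ and $\mathsf R\le r$. All three envelopes vanish elsewhere.

**Proposition A.2.** *Let $\mathcal D_0\subseteq\mathcal D$ be compact and invariant under $a_1\mapsto-a_1$. Put*

$$G=\max_{\mathcal D_0}(\hat m+\phi)-\max_{\mathcal D_0}\hat m.$$

*For either family there is a class of at most $M$ policies, with values in $\mathcal D_0$, having the following property. Every learner whose output takes values in $\mathcal D_0$ satisfies*

$$\sup_{N,v,u,w}\mathbb E\operatorname{Reg}(\hat\theta)\ge\pi G/2.$$

*If $\chi=0$ and $\mathcal D_0=\mathcal D$, the class contains a globally optimal policy for each of these laws.*

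*Proof.* Let $a^\pm$ maximize $\hat m\pm\phi$ on $\mathcal D_0$. By symmetry the two maxima are equal. Let $\theta_v$ equal $a^{v_j}$ on $I_j$, and equal a maximizer of $\hat m$ on $\mathcal D_0$ elsewhere. Take $\Theta=\{\theta_v\}$. The final assertion is immediate.

On $\mathcal D_0$, the losses

$$\Lambda_\pm(a)=\max_{\mathcal D_0}(\hat m+\phi)-\hat m(a)\mp\phi(a)$$

are nonnegative and satisfy $\Lambda_++\Lambda_-\ge2G$. Moreover,

$$\operatorname{Reg}(\hat\theta)\ge\sum_j\int_{I_j}\Big[\Lambda_{v_j}(\hat\theta(x))+w(x)\{\chi(\theta_v(x))-\chi(\hat\theta(x))\}\Big]dx.$$

Average over the signs $u,w$. Given the sample, signs on unvisited subintervals remain uniform. The term containing $w$ therefore has expectation $O(n/N)$.

Let $\bar P_v$ be the law of one observation averaged over $u,w$. If the $n$ contexts fall in distinct subintervals, the conditional law of the sample under the mixture equals that under $\bar P_v^n$. The two sample laws are therefore within total variation $n^2/N$.

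The conditional density of $(A,Y)$ is $f_0(1+ym_0/L^2)/2$ for $y=\pm L$. So $\bar P_v$ is determined by the averages of $f_0$ and $f_0m_0$. In Family C these averages are

$$\hat f\qquad\text{and}\qquad\hat f(\hat m+v_j\phi-v_j\phi)=\hat f\hat m,$$

so $\bar P_v$ does not depend on $v$.

In Family S, $\bar P_v$ has treatment density $\hat f$ and regression $\hat m+v_j\phi$ on $I_j$. If $v$ and $v'$ differ in one coordinate, then

$$\operatorname{KL}(\bar P_v^n,\bar P_{v'}^n)\le C\frac{n\pi}{k}c_0^2\alpha^2h_\alpha^d\le C'c_0^2\frac{\log M}{k}\le\frac12$$

for small $c_0$. By Pinsker's inequality, in both families such neighbors have total variation at most $1/2$.

Now average over $v$ and pair neighbors in coordinate $j$, as in Assouad's method. The mean loss on $I_j$ is at least $\frac12\cdot2G\cdot\frac\pi k\cdot\frac12$. Sum over $j$ and let $N\to\infty$. ∎

#### A.3.2 Lower bounds in Theorem 4.2

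We may assume $b>0$ when proving the bounds involving $b$. Put $y=r^{d/(d+4)}\tau^{2/(d+4)}$, which lies between $r$ and $\sqrt\tau$. Take $\pi=1$.

Family C permits $\alpha=\epsilon\eta$. Family S permits $\alpha=\min\{\epsilon,\max(y,\sqrt\tau)\}$, for the following reason.

- If $r\ge\sqrt\tau$, then $\alpha\le y\le r$ and $\alpha^2h_\alpha^d=\alpha^{(d+4)/2}r^{-d/2}\le\tau$.
- If $r<\sqrt\tau$, then $\alpha\le\sqrt\tau$ and $h_\alpha\le4$.

The larger of these two amplitudes is at least $b/3$. Use the corresponding family.

Take $\chi=0$ and $\hat m(a)=-\lambda|a|^2$, with $\lambda=\mu+r+\alpha\le3$. Then $\nabla^2m_0\preceq(-2\lambda+r/9)I\preceq-\mu I$.

**All learners.** Take $\mathcal D_0=\mathcal D$. By (A.6), the point $\sigma_\alpha e_1/(2\lambda)$ lies in $\mathcal D$ and in the region where $\phi$ is linear. Evaluating there gives

$$G\ge\frac{\sigma_\alpha^2}{4\lambda}\asymp F_\mu(\alpha).\tag{A.7}$$

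Proposition A.2 gives $\mathfrak R_\mu\gtrsim F_\mu(b)$, with the stated restrictions.

**Selection.** Take $\mathcal D_0=\{\pm h_\alpha e_1/4\}$. Then $G=c_0\alpha/4$, so $\mathfrak R_\mu^{\rm sel}\gtrsim b$.

It remains to obtain $\sqrt\tau$. Let $I_1,\dots,I_k$ partition $[0,1]$ equally, and let $\xi(x)=\pm1$ on the two halves of each interval. Take exact pilots with $m_0=-|a|^2+\xi(x)a_1$. Give $X$ the density $1+\kappa v_j\xi$ on $I_j$, where $\kappa=c\sqrt\tau$.

Let $\theta_{v'}=v_j'e_1$ on $I_j$. Its value is $-1+(\kappa/k)\sum_jv_jv_j'$, so each wrong coordinate costs $2\kappa/k$. Neighboring sample laws have divergence at most $Cn\kappa^2/k\le1/2$ for small $c$. Pairing neighbors gives expected regret at least $\kappa/2$. ∎

*Proof of Corollary 4.3.* Here $\mathfrak R_1\asymp\bar b(r+\bar b)$. If $r\ge\sqrt\tau$, then $r\sqrt\tau$, $y^2$ and $\tau$ are at most $ry$. Otherwise $r\sqrt\tau$, $y^2$ and $ry$ are at most $\tau$. Expanding the product gives the first claim.

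For equal errors with $\gamma\le1/2$, we have $\bar b\lesssim\epsilon$, and the rate is

$$n^{-3\gamma}+n^{-\gamma-(\gamma d+2)/(d+4)}.$$

At $\gamma=1/6$, the second exponent is $(d+8)/(3d+12)$, which is at least $1/2$ for $d\le4$. For the same $\gamma$ and $d$, $b\asymp n^{-1/3}$. ∎

#### A.3.3 Proof of Theorem 4.4

If $\epsilon\eta=0$, take $\hat m=-|a|^2$ and $\Theta=\{0\}$; the exact-pilot law has nonnegative regret. Otherwise let $\alpha=\epsilon\eta$, $\phi=\phi_\alpha$ and $\hat m=-|a|^2$.

The first law has $m_0=\hat m+\phi$ and $f_0=\hat f$. It belongs to $\mathcal P_1(\epsilon,0,r)$, and its optimal treatment is $a^+=\sigma_\alpha e_1/2$.

For the second model, put independent signs $u$ on $N$ equal subintervals of $[0,1]$, and set

$$m_0=\hat m+u\epsilon/4,\qquad f_0=\hat f(1+4u\phi/\epsilon).$$

These laws belong to $\mathcal P_1(\epsilon,\eta,0)$ and have optimal treatment $0$. The averages of $f_0$ and $f_0m_0$ are $\hat f$ and $\hat f(\hat m+\phi)$. As in Proposition A.2, the mixture of their sample laws is within total variation $n^2/N$ of the first sample law.

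Take $\Theta=\{0,a^+\}$. For any policy $\theta$, strong concavity bounds the sum of the two regrets below by

$$\tfrac12\|\theta-a^+\|^2+\tfrac12\|\theta\|^2\ge\sigma_\alpha^2/16.$$

Neither regret depends on $u$, and both are bounded. Let $N\to\infty$ and use (A.6). ∎

### A.4 Proofs of the extensions

#### A.4.1 Proof of Theorem 5.1

Put $\rho=r^p$.

**Upper bound.** For $x,t\ge0$, $\kappa\in(0,1]$ and $j\in[1,2]$,

$$x\min\{t,h\}\le\kappa t^2+\min\{xh,\ x^2/\kappa\}\le\kappa t^2+\kappa^{-1}x^jh^{2-j}.$$

Take $\kappa=1/66$. Apply this inequality in Lemma 3.1, first with $(x,j)=(\mathsf Rh,p)$ and then with $(x,j)=(C_K\mathsf E\mathsf H/h,q)$. Lemma A.1 with $h_*=h$ bounds the random part of an increment by $\kappa\|t\|^2+C\tau_zh^{-d-2}$. Lemma 3.2(b) and integration over $z$ give

$$\mathbb E\operatorname{Reg}(\hat\theta)\lesssim\rho h^2+\beta^qh^{2-2q}+\tau h^{-d-2}.$$

If $\rho\le\max\{\tau,\beta^q\}$, take $h=1$. Otherwise take

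$$h=\max\{(\tau/\rho)^{1/(d+4)},\ (\beta^q/\rho)^{1/(2q)}\}.$$

In the latter case the first term dominates the other two. Both cases give the stated rate.

**Lower bound.** Use Proposition A.2 and (A.7) with $\mu=1$ and $\chi=0$. On the intervals $I_j$, use the budgets $(1,\alpha,r_0)$ in place of $(\epsilon,\eta,r)$, where $r_0\in\{0,1\}$.

Then $\|\mathsf R\|_p\le r_0\pi^{1/p}$. The norm $\|\mathsf E\mathsf H\|_q$ is zero in Family S and at most $\alpha\pi^{1/q}$ in Family C. The regret is of order at least $\pi\alpha(r_0+\alpha)$. The following choices satisfy the constraints.

| Family | $\pi$ | $r_0$ | $\alpha$ | Lower bound |
|---|---|---|---|---|
| S | $1$ | $0$ | $\sqrt\tau$ | $\tau$ |
| S, if $\rho\ge\tau$ | $\rho$ | $1$ | $(\tau/\rho)^{2/(d+4)}$ | $\rho^{(d+2)/(d+4)}\tau^{2/(d+4)}$ |
| C, if $\beta>0$ | $\beta^q$ | $0$ | $1$ | $\beta^q$ |
| C, if $\rho\ge\beta^q>0$ | $\rho$ | $1$ | $\beta\rho^{-1/q}$ | $\beta\rho^{1-1/q}$ |

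When the condition in the second or fourth row fails, its term is bounded by the term in the preceding row. ∎

#### A.4.2 Proof of Theorem 5.2

**Upper bound.** If $\bar b>\epsilon$, use (A.5) with $\mu=1$. Otherwise run Steps 1 and 2 on $\Theta\cup\{\hat a\}$. Let $\theta^*$ now be best in this enlarged class, and put

$$Z=V(\theta^*)-V(\tilde\theta)\ge\operatorname{Reg}(\tilde\theta),\qquad\Gamma=V(a^*)-V(\hat a)\lesssim\epsilon(r+\epsilon).$$

Quadratic growth gives $\|\theta^*-a^*\|^2\le2\Gamma$ and $\|\tilde\theta-a^*\|^2\le2(\Gamma+Z)$. On the event used in Theorem 4.1, (A.4) gives $Z\le8sh_*$ and

$$Z\le8s\big(2\sqrt{2\Gamma}+\sqrt{2Z}+s\big).$$

Hence $Z\lesssim\min\{sh_*,\ s\sqrt\Gamma+s^2\}$. This bound is trivial if $sh_*>1$. Apply (A.2), use $\bar b\le\epsilon$, and integrate over $z$.

**Lower bound.** Use the family and amplitude $\alpha\ge b/3$ from Section A.3.2, with $\pi=1$ and now $\chi=8\phi_\epsilon$. Since $\alpha\le\epsilon$, the definitions give $h_\alpha\le h_\epsilon$ and $\sigma_\alpha\le4\sigma_\epsilon$. Set

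$$D=\min\{\sigma_\epsilon,h_\alpha/4\},\qquad S=[-D,D]e_1,\qquad\hat m(a)=-(1+\sqrt d)\operatorname{dist}(a,S).$$

We check (5.1). The function $v_j\phi+w\chi$ is $1$-Lipschitz. On $S$ it is linear, with slope of sign $w$ and magnitude at least $4\sigma_\epsilon\ge2D$.

Let $a^*=wDe_1$, and let $a_S$ be the projection of $a\in\mathcal D$ onto $S$. Since $|a-a_S|\le\sqrt d$ and $|a_S-a^*|\le2D$,

$$\begin{aligned}m_0(a^*,x)-m_0(a,x)&\ge\sqrt d\,|a-a_S|+2D|a_S-a^*|\\&\ge|a-a_S|^2+|a_S-a^*|^2\ \ge\ \tfrac12|a-a^*|^2.\end{aligned}$$

Every law in the family therefore satisfies (5.1). With $\mathcal D_0=\mathcal D$, evaluating at $De_1$ gives

$$G\ge\sigma_\alpha D=\min\{\sigma_\alpha\sigma_\epsilon,\ c_0\alpha/4\}.$$

Proposition A.2 and (A.6) complete the proof. ∎

## References

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

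A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Computational Mathematics and Mathematical Physics*, 1984.

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 2012.

M. Demirer, V. Syrgkanis, G. Lewis, and V. Chernozhukov. Semi-parametric efficient policy learning with continuous actions. *NeurIPS*, 2019.

D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.

J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

N. Kallus and A. Zhou. Policy evaluation and optimization with continuous treatments. arXiv:1802.06037, 2018.

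V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *Journal of Machine Learning Research*, 2024.

S.-J. Kim and K. Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410, 2026.

H. Lan and V. Syrgkanis. Causal Q-aggregation for CATE model selection. *AISTATS*, 2024.

G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *Annals of Statistics*, 2014.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

H.-G. Müller. Adaptive nonparametric peak estimation. *Annals of Statistics*, 1989.

H. Namkoong, I. Scheinfeld, Y. Xu, and S. Zheng. Triply robust estimation for continuous treatments: Curvature-aware debiasing beyond the $n^{-4/5}$ barrier. Manuscript.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

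M. Xu, X. Yin, Y. Zhang, Y. Han, H. Shen, and C. Chen. Doubly robust distributionally robust offline contextual pricing. arXiv:2610.30957, 2026.
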